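# The One-Standard-Error Rule Invalidates Debiased Cox Inference, and Averaging Two Information Matrices Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals based on the debiased Cox Lasso are justified for penalties of a prescribed order, but applications often choose the penalty by the one-standard-error rule of cross-validation. We determine the exact asymptotic effect of this rule, allowing many more covariates than observations. If validation losses are normalized per event, the Lasso error has exact order $n^{-1/4}$ and its square has a scaled $\chi$ limit. Unless an explicit skewness coefficient vanishes, the debiased estimator inherits a random bias of the order of its standard error. Wald, wild bootstrap and Efron bootstrap intervals then undercover, and their limiting coverage can be arbitrarily small. If losses are normalized per subject, coverage tends to zero. The bias has opposite signs for the two customary estimators of the information matrix. Debiasing with their average cancels it and restores nominal coverage, with the same Lasso fit and the same asymptotic interval length.

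## 1 Introduction

The proportional hazards model [1, 2] is the usual regression model for censored event times. With many covariates it is commonly fitted by the Lasso [3], for which error bounds were obtained by Huang et al. [4]. Shrinkage makes the fitted coefficients unsuitable for direct inference. Debiasing [5, 6] addresses this by a one-step correction, and versions for the Cox model are developed in [7–10].

Schemet and Friedrich-Welz [11] combine the debiased Cox estimator with the wild bootstrap and Efron's bootstrap. They consider four tuning rules: AIC, BIC, the minimizer $\lambda_{\min}$ of the cross-validated loss, and the one-standard-error choice $\lambda_{1se}$. Their theory applies to a rule only if the debiasing remainder is negligible, and they list a theory for data-driven tuning as an open direction. Their Table S6 singles out one rule. For the standard Lasso, nominal 90% Wald intervals have coverage 0.789 under $\lambda_{1se}$ and between 0.835 and 0.840 under the other three rules.

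The one-standard-error rule goes back to Breiman et al. [12] and is the default for extracting a cross-validated fit in `glmnet` [13]. Existing theory concerns the minimizer of the cross-validation criterion [14, 15] or replaces it by a bootstrap choice [16]. The one-standard-error rule has been examined mainly as a model selection device [17]. It is known that the leading fluctuation of a cross-validation criterion is common to all good candidates [18], and modified rules account for this correlation [19]. To our knowledge, neither the limit law of the resulting Lasso error nor its effect on debiased inference has been derived.

We obtain both, and then remove the effect.

1. The squared error of the refitted Lasso is asymptotically twice the cross-validation tolerance. Its limit law is a scaled $\chi$ distribution, independent of the score (Theorem 2).
2. This error survives debiasing. We give the limiting coverage of the intervals in [11] and show that it can be arbitrarily small, even with one covariate (Theorem 3 and Section 5).
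3. Averaging the outer product of the score contributions with the negative Hessian cancels the quadratic remainder for every sufficiently accurate initial estimator (Theorem 1). The resulting intervals are valid under $\lambda_{1se}$.

The correction relaxes the familiar $o(n^{-1/4})$ requirement on initial estimators [20]. Higher-order orthogonal moments [21, 22] achieve such relaxations by changing the estimating equation and splitting the sample. Here the Cox score and the full sample are retained. Our correction is closer to the trapezoidal Newton method [23], which averages derivatives at two points. The additional observation is that the outer-product matrix already estimates the derivative at the unknown true parameter.

Section 2 defines the estimators and tuning rules, and Section 3 the intervals. Section 4 states the results. Section 5 gives examples and Section 6 discusses the scope. Assumptions and proofs are in the Supplementary Material.

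## 2 Methods

### 2.1 Data structure and Cox model

We observe $n$ independent copies of $(\tilde T,\delta,X)$, where $\tilde T=\min(T,C)$, $\delta=1(T\le C)$ and $X\in\mathbb R^p$. Follow-up ends at time $\tau$. The conditional cumulative hazard of $T$ is $\Lambda_0(t)e^{\eta}$, with $\eta=X^\top\beta^0$. The dimension and the distribution may depend on $n$.

Put $Y_i(t)=1(\tilde T_i\ge t)$. For a set $I$ of subjects, define

$$
S_I(t,\beta)=\sum_{i\in I}Y_i(t)e^{X_i^\top\beta},\qquad
\ell_I(\beta)=\frac1{|I|}\sum_{i\in I}\delta_i\{X_i^\top\beta-\log S_I(\tilde T_i,\beta)\}.
$$

The subscript $n$ denotes the full sample. With $\bar X=\nabla_\beta\log S_n$, the score is

$$
\dot\ell_n(\beta)=\frac1n\sum_{i=1}^n\psi_i(\beta),\qquad \psi_i(\beta)=\delta_i\{X_i-\bar X(\tilde T_i,\beta)\}.
$$

The population counterparts of $\bar X$ and $\psi_i(\beta^0)$ are

$$
\bar x(t,\beta)=\frac{E\{Y(t)Xe^{X^\top\beta}\}}{E\{Y(t)e^{X^\top\beta}\}},\qquad \psi^\circ=\delta\{X-\bar x(\tilde T,\beta^0)\}.
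$$

We need the second and third moments

$$
\Sigma_0=E(\psi^\circ\psi^{\circ\top}),\qquad
\mathcal T[u,v,w]=E\{(u^\top\psi^\circ)(v^\top\psi^\circ)(w^\top\psi^\circ)\}.
$$

The target is one coefficient $\beta_j^0$. Write $\theta_j=\Sigma_0^{-1}e_j$, $\sigma_j^2=e_j^\top\theta_j$ and $\|d\|_\Sigma^2=d^\top\Sigma_0d$.

### 2.2 Penalized Cox regression and tuning

Let $\hat\beta_\lambda$ minimize $-\ell_n(\beta)+\lambda\|\beta\|_1$. Divide the subjects into $K$ folds $I_1,\dots,I_K$ of equal size, and let $\hat\beta_\lambda^{(-k)}$ be the fit based on $\ell_{I_k^c}$.

We treat both standard validation losses [24, 25]:

$$
L_k(\beta)=-|I_k|\,\ell_{I_k}(\beta)
\qquad\text{or}\qquad
L_k(\beta)=-n\ell_n(\beta)+|I_k^c|\,\ell_{I_k^c}(\beta).
$$

The first is the *basic* loss and the second the *Verweij–van Houwelingen* loss. Either can be normalized *per event*, with $w_k=\sum_{i\in I_k}\delta_i$, or *per subject*, with $w_k=|I_k|$. For $W=\sum_kw_k$, set

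$$
\mathrm{CV}(\lambda)=\frac1W\sum_kL_k(\hat\beta_\lambda^{(-k)}),\qquad
\mathrm{SE}(\lambda)^2=\frac{1}{(K-1)W}\sum_kw_k\left\{\frac{L_k(\hat\beta^{(-k)}_\lambda)}{w_k}-\mathrm{CV}(\lambda)\right\}^2 .
$$

On a grid of penalties, $\lambda_{\min}$ minimizes $\mathrm{CV}$, and

$$
\lambda_{1se}=\max\{\lambda:\mathrm{CV}(\lambda)\le \mathrm{CV}(\lambda_{\min})+\mathrm{SE}(\lambda_{\min})\}.
$$

AIC and BIC minimize $-2n\ell_n(\hat\beta_\lambda)$ plus $2\|\hat\beta_\lambda\|_0$ and $(\log n)\|\hat\beta_\lambda\|_0$, respectively. The final fit always uses the full sample.

### 2.3 Debiased Cox estimator

Given an initial estimator $\hat\beta$, consider the matrices

$$
V_n(\beta)=\frac1n\sum_i\psi_i(\beta)\psi_i(\beta)^\top,\qquad H_n(\beta)=-\nabla^2\ell_n(\beta),
$$

$$
\hat\Sigma_a=(1-a)V_n(\hat\beta)+aH_n(\hat\beta),
$$

where $a\in[0,1]$ is fixed. The nodewise Lasso with penalty $\gamma$ gives

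$$
\hat c\in\arg\min_{c:\,c_j=1}\{c^\top\hat\Sigma_ac+\gamma\|c\|_1\},\qquad
\hat\theta=\frac{\hat c}{\hat c^\top\hat\Sigma_a\hat c}.
$$

The debiased estimator is

$$
\tilde\beta_j^{(a)}=\hat\beta_j+\hat\theta^\top\dot\ell_n(\hat\beta).
$$

The choice $a=0$ is the estimator of [11], and the same information estimator is used in [8]. The choice $a=1$ uses the Hessian, as in [7]. We propose $a=1/2$.

## 3 Bootstrap inference

### 3.1 Wild bootstrap and Efron's bootstrap

Following [11], we hold $\hat\beta$ and $\hat\theta$ fixed and generate $B$ replicates

$$
\tilde\beta_j^*=\tilde\beta_j^{(a)}+\frac1n\sum_i\xi_i\,\hat\theta^\top\psi_i(\hat\beta).
$$

The weights are independent of the data. For the wild bootstrap they are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. For Efron's bootstrap, $(\xi_i+1)_{i\le n}$ is multinomial with $n$ trials and equal probabilities. Throughout, $B\to\infty$.

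### 3.2 Confidence interval construction

Let $z$ be the $(1-\alpha/2)$ standard normal quantile. The Wald interval is $\tilde\beta_j^{(a)}\pm z\{\hat\theta^\top V_n(\hat\beta)\hat\theta/n\}^{1/2}$. The bootstrap normal interval uses the standard deviation of the replicates instead. The percentile interval joins their $\alpha/2$ and $1-\alpha/2$ quantiles, and the basic interval is its reflection about $\tilde\beta_j^{(a)}$. We write $\mathrm{CI}_j^{(a)}$ for any of these intervals, under either resampling scheme.

## 4 Asymptotic theory

We first expand the debiased estimator for a general initial fit. We then find the error produced by $\lambda_{1se}$, and finally combine the two results.

Assumptions (A1)–(A5) are stated in Section S1.2. Conditions (A1)–(A3) concern censoring, covariates and sparsity. They include $s\log(np)=o(\sqrt n)$, where $s$ bounds the number of nonzero entries of $\beta^0$ and $\theta_j$. Condition (A4) requires a fixed number of folds, a nonvanishing signal and a fine grid, which may extend far below the noise level. Condition (A5) specifies the nodewise penalty.

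Put

$$
\nu=\sqrt{\log(np)/n},\qquad Z_n=\sqrt n\,\theta_j^\top\dot\ell_n(\beta^0)/\sigma_j .
$$

The constant $C_0$ is sufficiently large, depending only on the constants in the assumptions.

**Theorem 1 (Second-order expansion).** *Assume (A1)–(A3). Let $\hat\beta$ be any estimator whose error $\Delta=\hat\beta-\beta^0$ satisfies $\|\Delta\|_2=O_p(r_n)$ and $\|\Delta\|_1=O_p(\sqrt s\,r_n)$. Suppose that $\gamma\ge C_0\nu$ and*

$$
nr_n^6\to0,\qquad \sqrt{ns}\,\gamma r_n\to0,\qquad
\sqrt{\log(np)}\left\{s\gamma+\frac{(ar_n+r_n^2)^2}{\gamma}\right\}\to0. \tag{1}
$$

*Then $Z_n\Rightarrow N(0,1)$ and*

$$
\sqrt n(\tilde\beta_j^{(a)}-\beta_j^0)=\sigma_jZ_n+\left(a-\tfrac12\right)\sqrt n\,\mathcal T[\theta_j,\Delta,\Delta]+o_p(1). \tag{2}
$$

*The endpoints of $\mathrm{CI}_j^{(a)}$ are $\tilde\beta_j^{(a)}\pm z\sigma_j/\sqrt n+o_p(n^{-1/2})$.*

Both bootstraps therefore reproduce the first term of (2) and omit the second. For $a=1/2$ the second term is absent. A penalty satisfying (1) exists whenever

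$$
r_n=o\big(\{ns\log(np)\}^{-1/6}\big).
$$

Under (A3), this threshold is of larger order than $n^{-1/4}$.

To describe the scale of the cross-validation standard error, let $\pi=P(\delta=1)$, $\bar S(t)=E\{Y(t)e^\eta\}$, and

$$
\zeta=\delta\{\log\bar S(\tilde T)-\eta\}+e^\eta\Lambda_0(\tilde T),\qquad \kappa=1-c_K-E\zeta/\pi .
$$

Here $c_K=0$ for the basic loss and $c_K=K\log\{K/(K-1)\}$ for the Verweij–van Houwelingen loss. Define

$$
\omega_n=\begin{cases}\{\operatorname{Var}(\zeta+\kappa\delta)\}^{1/2}&\text{per event},\\ \{\pi(1-\pi)\}^{1/2}\log n&\text{per subject}.\end{cases}
$$

The first quantity is bounded away from zero and infinity, and the second has order $\log n$.

**Theorem 2 (Limit law for the one-standard-error rule).** *Assume (A1)–(A4), and set*

$$
Q_n=\frac{\sqrt n}{2\omega_n}\,\|\hat\beta_{\lambda_{1se}}-\beta^0\|_\Sigma^2 .
$$

*For either loss and either normalization, $(Z_n,Q_n)\Rightarrow(Z,Q)$, where $Z\sim N(0,1)$ and $Q\sim\{\chi^2_{K-1}/(K-1)\}^{1/2}$ are independent.*

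Thus the error has exact order $\omega_n^{1/2}n^{-1/4}$, however small $s$ and $p$ are. No lower bound on individual coefficients is needed.

Such a bound does identify the direction of the error. As in the large-penalty limits of [26, 27], let

$$
d_*=\arg\min_d\Big\{\tfrac12\|d\|_\Sigma^2+\sum_{k:\beta_k^0\ne0}\operatorname{sign}(\beta_k^0)d_k+\sum_{k:\beta_k^0=0}|d_k|\Big\},
$$

and define the skewness coefficient

$$
b_j=\frac{\mathcal T[\theta_j,d_*,d_*]}{\sigma_j\|d_*\|_\Sigma^2}.
$$

For $p=1$, this is the ordinary skewness of $\psi^\circ$.

**Theorem 3 (Coverage under the one-standard-error rule).** *Assume (A1)–(A5), and let $\hat\beta=\hat\beta_{\lambda_{1se}}$.*

*(i) For $a=1/2$ and either normalization,*

$$
\sqrt n(\tilde\beta_j^{(1/2)}-\beta_j^0)/\sigma_j\Rightarrow N(0,1),\qquad P(\beta_j^0\in\mathrm{CI}_j^{(1/2)})\to1-\alpha .
$$

*For the remaining statements, suppose also that $n^{1/4}\omega_n^{-1/2}\min_{k:\beta_k^0\neq0}|\beta_k^0|\to\infty$.*

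*(ii) Under per-event normalization, if $b_j\omega_n\to h$, then*

$$
\sqrt n(\tilde\beta_j^{(a)}-\beta_j^0)/\sigma_j\Rightarrow Z+(2a-1)hQ,
$$

$$
P(\beta_j^0\in\mathrm{CI}_j^{(a)})\to P\{|Z+(2a-1)hQ|\le z\}. \tag{3}
$$

*The limit is strictly below $1-\alpha$ unless $h=0$ or $a=1/2$.*

*(iii) Under per-subject normalization, if $\liminf|b_j|>0$ and $a\ne1/2$, then $P(\beta_j^0\in\mathrm{CI}_j^{(a)})\to0$.*

For ten folds, nominal level 90% and $a\in\{0,1\}$, the limit (3) is about 0.74 at $|h|=1$ and 0.39 at $|h|=2$.

*Heuristic argument.* The rule accepts an excess loss of about $\omega_nQ/\sqrt n$, while the excess loss of a fit is about $\|\Delta\|_\Sigma^2/2$. Equating them suggests Theorem 2. Under per-subject normalization each event contributes about $\log n$ to the loss, so variation in event counts dominates the standard error.

An exact one-step correction would use the average Hessian along the segment from $\beta^0$ to $\hat\beta$. The matrix $H_n(\hat\beta)$ estimates the Hessian at one end. To first order, $V_n(\hat\beta)$ estimates it at the other, because the subjects who fail are drawn under $\beta^0$. Their average is the trapezoidal rule for the segment. The proofs are in Sections S1 and S2.

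The other three rules do not share the problem when their search is confined to penalties above the noise level.

**Proposition 1 (The other tuning rules).** *Assume (A1)–(A5). If $\lambda_{\min}$, AIC or BIC is applied to the grid points $\lambda\ge C_0\nu$, then $\|\Delta\|_2=o_p(n^{-1/4})$ and $P(\beta_j^0\in\mathrm{CI}_j^{(a)})\to1-\alpha$, whatever the value of $a$.*

## 5 Examples

Take $\Lambda_0(t)=t$ and $C=\tau=1$. In both examples, a small $\varrho>0$ is fixed while $n\to\infty$. The order symbols refer to $\varrho\to0$.

**A rare exposure.** Let $X\sim\mathrm{Bernoulli}(\varrho)$ and $\beta^0=1$. Since $\bar x=O(\varrho)$, the second and third moments of $\psi^\circ$ both equal $P(X=1,\delta=1)+O(\varrho^2)$. Hence $b_1\asymp\varrho^{-1/2}$. The Lasso selects this coefficient with probability tending to one.

**A null coefficient.** Let $X^{(1)}$ take the values $-1,0,1$ with probabilities $\varrho,1-2\varrho,\varrho$. Put $X^{(2)}=(X^{(1)})^2$ and $\beta^0=(1,0)^\top$, so that inference on $\beta_2^0$ tests for a nonlinear effect. With $v_\pm=(\pm1,1)^\top$ and $m_\pm=P(X^{(1)}=\pm1,\delta=1)\asymp\varrho$,

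$$
\Sigma_0=m_+v_+v_+^\top+m_-v_-v_-^\top+O(\varrho^2),
$$

$$
\mathcal T[\cdot,e_1,e_1]=m_+v_++m_-v_-+O(\varrho^2)=\Sigma_0e_2+O(\varrho^2).
$$

For small $\varrho$ we have $|\Sigma_{0,12}|<\Sigma_{0,11}$, which gives $d_*=-e_1/\Sigma_{0,11}$. Both eigenvalues of $\Sigma_0$ have order $\varrho$. Therefore

$$
b_2=\frac{1+O(\varrho)}{\sigma_2\Sigma_{0,11}}\asymp\varrho^{-1/2}.
$$

In both examples, $\zeta-(1-\delta)\to0$ in mean square and $\pi\to\pi_0=1-e^{-1}$ as $\varrho\to0$. The per-event scale consequently tends to

$$
(c_K+\pi_0^{-1}-1)\{\pi_0(1-\pi_0)\}^{1/2}>0.
$$

It follows that $h\to\infty$. For $a\ne1/2$, the limiting coverage in the first example can be arbitrarily close to zero, and the limiting type I error in the second can be arbitrarily close to one. Under per-subject normalization these limits are exactly zero and one for every small fixed $\varrho$.

Appending independent random signs as null covariates changes neither $b_j$ nor $\omega_n$. The examples therefore persist for $p\gg n$.

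## 6 Discussion

The one-standard-error rule affects debiased Cox inference at first order, and resampling the fitted score contributions cannot remove the effect. Replacing the matrix in the nodewise regression by $\{V_n(\hat\beta)+H_n(\hat\beta)\}/2$ does remove it. The analyst keeps the selected model and obtains the usual variance $\sigma_j^2/n$. Under per-event normalization, this requires no sparsity beyond (A3).

The results are asymptotic, and we report no simulations. The lower Wald coverage under $\lambda_{1se}$ in [11] agrees with Theorem 3 in direction, but other terms may matter at $n=80$. In particular, our results do not explain the much wider Efron intervals in the same table. Proposition 1 makes no claim about the other rules on unrestricted grids.

We have assumed bounded covariates and a deterministic grid whose ratio tends to one. If the ratio is a fixed $q>1$, the same proof places the squared error between $q^{-2}$ and one times the value in Theorem 2.

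Neither mechanism appears specific to survival data. We expect similar results for generalized linear models and for orthogonal estimators with nuisance fits tuned by this rule, but we have not proved them.

# Supplementary Material

## S1 Expansion of the debiased Cox estimator

### S1.1 Counting-process setup

Let $N_i(t)=1(\tilde T_i\le t,\delta_i=1)$ and $F(t)=EN_i(t)$, so that $dF=\bar S\,d\Lambda_0$. The processes $M_i=N_i-\int_0^\cdot Y_ie^{\eta_i}d\Lambda_0$ are orthogonal martingales [2]. Time integrals run over $[0,\tau]$.

Let $P_{t,\beta}$ be the law proportional to $P(\tilde T\ge t\mid X=x)e^{x^\top\beta}P_X(dx)$. Its mean is $\bar x(t,\beta)$. Given a failure at $t$, the law of $X$ is $P_{t,\beta^0}$. The population versions of $H_n$ and $V_n$ are therefore

$$
H(\beta)=\int\operatorname{Cov}_{t,\beta}(X)\,dF(t),\qquad
V(\beta)=\Sigma_0+\int\{\bar x(t,\beta)-\bar x(t,\beta^0)\}^{\otimes2}dF(t), \tag{S1}
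$$

and $H(\beta^0)=\Sigma_0$. We write $\mathcal T[d]$ for the matrix $\mathcal T[\cdot,\cdot,d]$ and $\|\cdot\|_{\max}$ for the largest absolute entry.

### S1.2 Assumptions

Fix a constant $A>1$.

**(A1) Sampling and censoring.** The observations are i.i.d., $C\perp T\mid X$, $C\le\tau$, and $P(C=\tau\mid X)\ge1/A$. The function $\Lambda_0$ is continuous, with $1/A\le\Lambda_0(\tau)\le A$.

**(A2) Covariates.** Almost surely, $\|X\|_\infty\le A$ and $|\eta|\le A$. For every unit vector $u$, $\operatorname{Var}(u^\top X)\ge1/A$ and $E\exp\{(u^\top X)^2/A^2\}\le2$.

**(A3) Sparsity.** We have $\|\beta^0\|_0\le s$, $\|\theta_j\|_0\le s$, $\|\theta_j\|_1\le A$ and $s\log(np)=o(\sqrt n)$.

**(A4) Cross-validation.** The number $K\ge2$ is fixed, the folds are chosen independently of the data, and $\|\beta^0\|_2\ge1/A$. The grid is deterministic and geometric, with ratio $q_n\downarrow1$ and $o(\sqrt n)$ points. Its smallest point is at most $C_0\nu$, and its largest exceeds $2A$.

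**(A5) Nodewise penalty.** We have $\gamma=g_n\nu$, where $g_n\ge C_0$ and $g_n^2\omega_ns\log(np)=o(\sqrt n)$. If $a>0$, we also require $g_n/\omega_n\to\infty$.

Under per-event normalization, (A3) implies (A5) for any $g_n$ that diverges sufficiently slowly.

### S1.3 Proofs

From now on, $c$ and $C$ denote positive constants depending only on $A$ and $K$. The set $I$ is the full sample, a fold, or the complement of a fold. The symmetrization, contraction and bounded-differences inequalities used below can be found in [28].

**Lemma S1 (Uniform approximation).** *Assume (A1)–(A3). With probability tending to one, simultaneously for $t\le\tau$ and $\|\beta-\beta^0\|_1\le1$, each of the following is at most $C\nu$:*

$$
\big|S_I(t,\beta^0)/|I|-\bar S(t)\big|,\qquad \|\bar X_I(t,\beta)-\bar x(t,\beta)\|_\infty,\qquad \|\dot\ell_I(\beta^0)\|_\infty,
$$

$$
\|H_I(\beta)-H(\beta)\|_{\max},\qquad \|V_I(\beta)-V(\beta)\|_{\max}.
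$$

*Proof.* Let $P_I$ be the empirical measure, and let $f(X)$ be a monomial of degree at most two. Fix $t$ and consider

$$
\sup_{\|d\|_1\le1}\big|(P_I-P)\,Y(t)f(X)e^{\eta+X^\top d}\big|.
$$

The summands are bounded and Lipschitz in $X^\top d\in[-A,A]$. Symmetrization and contraction bound the expectation by $C\{\log(2p)/n\}^{1/2}$. By bounded differences, the supremum is at most $C\nu$ except with probability $(np)^{-4}$.

Take a union bound over $f$ and the quantiles of $\tilde T$ at levels $i/n$, using both $1(\tilde T\ge t)$ and $1(\tilde T>t)$. The open intervals between these quantiles have probability at most $1/n$ and empirical probability at most $C\nu$. The bound thus extends to all $t$. The same argument gives $\sup_{t,f}|(P_I-P)N(t)f(X)|\le C\nu$.

The population denominators are bounded below. Hence the risk-set means and covariances are uniformly within $C\nu$ of their population values. Substitute these values in $\dot\ell_I$, $H_I$ and $V_I$, at a cost of $C\nu$ per entry.

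Each remaining error is a sum of at most four integrals against a process $(P_I-P)N(t)f(X)$. The integrands are uniformly bounded and have uniformly bounded variation in $t$, since this holds for $t\mapsto E\{Y(t)f(X)e^{X^\top\beta}\}$. Integration by parts bounds each integral by $C\nu$. Finally, $E\psi^\circ=0$. ∎

**Lemma S2 (Population expansion).** *Assume (A1)–(A2). Then $c\le\pi\le1-c$, the eigenvalues of $\Sigma_0$ lie in $[c,C]$, and $\|\mathcal T[d]\|_{\rm op}\le C\|d\|_2$. For $\|d\|_1\le1$,*

$$
\|H(\beta^0+d)-\Sigma_0-\mathcal T[d]\|_{\rm op}+\|V(\beta^0+d)-\Sigma_0\|_{\rm op}\le C\|d\|_2^2 .
$$

*Proof.* Given $X$, both an observed failure and survival to $\tau$ have probability at least $c$. For $\|\beta-\beta^0\|_1\le1$, the density of $P_{t,\beta}$ with respect to $P_X$ therefore lies in $[c,C]$. This gives the eigenvalue bounds. It also bounds every joint cumulant of $u_1^\top X,\dots,u_k^\top X$, for $k\le4$, by $C\prod_i\|u_i\|_2$.

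The laws $P_{t,\beta}$ form an exponential family in $\beta$, so differentiating a cumulant gives the next cumulant. At $\beta^0$, the integral of the third cumulant against $dF$ is $\mathcal T$. Taylor's theorem proves the bound for $H$. The bound for $V$ follows from (S1) and $\|\bar x(t,\beta^0+d)-\bar x(t,\beta^0)\|_2\le C\|d\|_2$. ∎

We work on the event of Lemma S1 from now on. The two lemmas give, uniformly for $\|d\|_1\le1$,

$$
\Big|\ell_I(\beta^0)-\ell_I(\beta^0+d)-\tfrac12\|d\|_\Sigma^2\Big|\le C(\nu\|d\|_1+\|d\|_2^3). \tag{S2}
$$

**Proof of Theorem 1.** Condition (1) implies $\{s\log(np)\}^{1/2}r_n\to0$. In particular, $\|\Delta\|_1=o_p(1)$, so both lemmas apply at $\hat\beta$.

*Step 1: The nodewise regression.* We can write

$$
\hat\Sigma_a=\Sigma_0+E_1+E_2,\qquad \|E_1\|_{\max}\le C\nu,\qquad \|E_2\|_{\rm op}\le\epsilon_n:=C(a\|\Delta\|_2+\|\Delta\|_2^2).
$$

Put $c^0=\theta_j/\sigma_j^2$ and $v=\hat c-c^0$. Since $v_j=0$, we have $v^\top\Sigma_0c^0=0$. Hence

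$$
2|v^\top\hat\Sigma_ac^0|\le C\nu\|v\|_1+C\epsilon_n\|v\|_2.
$$

Also, $\|c^0\|_1-\|\hat c\|_1\le2\sqrt s\|v\|_2-\|v\|_1$. For large $C_0$, optimality of $\hat c$ yields

$$
v^\top\hat\Sigma_av+\frac\gamma2\|v\|_1\le C(\gamma\sqrt s+\epsilon_n)\|v\|_2 . \tag{S3}
$$

The first term is nonnegative, so $\nu\|v\|_1^2\le C\nu(s+\epsilon_n^2/\gamma^2)\|v\|_2^2=o_p(1)\|v\|_2^2$ by (1). Consequently, $v^\top\hat\Sigma_av\ge c\|v\|_2^2$ with probability tending to one. Returning to (S3),

$$
\|v\|_2\le C(\gamma\sqrt s+\epsilon_n),\qquad \|v\|_1\le C(s\gamma+\epsilon_n^2/\gamma).
$$

Moreover, $\hat c^\top\hat\Sigma_a\hat c=\sigma_j^{-2}+O_p(\nu+\epsilon_n+\|v\|_2^2)$. It follows that

$$
\|\hat\theta-\theta_j\|_1=o_p(\{\log(np)\}^{-1/2}),\qquad \|\hat\theta-\theta_j\|_2=O_p(\gamma\sqrt s+r_n). \tag{S4}
$$

The optimality conditions give $|(\hat\Sigma_a\hat c)_k|\le\gamma/2$ for $k\ne j$. Thus $\hat c^\top\hat\Sigma_a\hat c=(\hat\Sigma_a\hat c)_j+O_p(\gamma)$, and

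$$
\|\hat\Sigma_a\hat\theta-e_j\|_\infty=O_p(\gamma). \tag{S5}
$$

*Step 2: The remainder.* With $\bar H_n=\int_0^1H_n(\beta^0+u\Delta)\,du$, we have the identity

$$
\tilde\beta_j^{(a)}-\beta_j^0=\hat\theta^\top\dot\ell_n(\beta^0)+(e_j-\hat\Sigma_a\hat\theta)^\top\Delta+\hat\theta^\top(\hat\Sigma_a-\bar H_n)\Delta .
$$

By (S4), the first term is $\theta_j^\top\dot\ell_n(\beta^0)+o_p(n^{-1/2})$. By (S5) and (1), the second is $o_p(n^{-1/2})$. Lemmas S1 and S2 show that

$$
\hat\Sigma_a-\bar H_n=(a-\tfrac12)\mathcal T[\Delta]+E_3+E_4,\qquad\|E_3\|_{\max}\le C\nu,\quad\|E_4\|_{\rm op}\le C\|\Delta\|_2^2.
$$

The third term therefore equals

$$
(a-\tfrac12)\mathcal T[\theta_j,\Delta,\Delta]+O_p\{\nu\sqrt s\,r_n+r_n^3+(\gamma\sqrt s+r_n)r_n^2\}.
$$

Its error is $o_p(n^{-1/2})$ by (1). This proves (2).

*Step 3: The score.* We have $\dot\ell_n(\beta^0)=n^{-1}\sum_i\int\{X_i-\bar X(t,\beta^0)\}\,dM_i(t)$. Replacing $\bar X$ by $\bar x$ changes $Z_n$ by a martingale with predictable variation $O_p(\nu^2)$. By Lenglart's inequality,

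$$
Z_n=n^{-1/2}\sum_i\varphi_i+o_p(1),\qquad\varphi_i=\sigma_j^{-1}\int\theta_j^\top\{X_i-\bar x(t,\beta^0)\}\,dM_i(t). \tag{S6}
$$

The $\varphi_i$ are i.i.d., bounded and centered, with variance one. Hence $Z_n\Rightarrow N(0,1)$.

*Step 4: The intervals.* With probability tending to one, the numbers $\hat\theta^\top\psi_i(\hat\beta)$ are bounded by $C$. Their mean square is $\sigma_j^2+o_p(1)$ by the two lemmas and (S4). Their mean is $\tilde\beta_j^{(a)}-\hat\beta_j=o_p(1)$.

Conditionally on the data, the wild bootstrap sum has independent terms, and the Efron sum is a centered sum of independent draws from these numbers. In both cases, $\sqrt n(\tilde\beta_j^*-\tilde\beta_j^{(a)})$ has variance $\sigma_j^2+o_p(1)$ and a bounded fourth moment. The Berry–Esseen inequality gives conditional asymptotic normality. As $B\to\infty$, its empirical quantiles and variance are consistent for those of $N(0,\sigma_j^2)$. This proves the claim about the endpoints. ∎

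## S2 Analysis of the tuning rules

Assume (A1)–(A4) throughout this section.

### S2.1 Comparison with a noiseless Lasso

Let $D_\lambda$ minimize $\Psi(d)=\frac12\|d\|_\Sigma^2+\lambda\|\beta^0+d\|_1$. Comparison with $d=0$ gives

$$
\|D_\lambda\|_1\le2\sqrt s\|D_\lambda\|_2,\qquad\|D_\lambda\|_2\le C\lambda\sqrt s. \tag{S7}
$$

We also have

$$
\|D_{q\lambda}\|_\Sigma\le q\|D_\lambda\|_\Sigma\qquad(q\ge1). \tag{S8}
$$

To see this, note that $u_\lambda=-\Sigma_0D_\lambda/\lambda$ is a subgradient of the $\ell_1$ norm at $\beta^0+D_\lambda$. It therefore maximizes the concave function $u^\top\beta^0-\frac\lambda2u^\top\Sigma_0^{-1}u$ over $\|u\|_\infty\le1$, because the gradient at $u_\lambda$ is $\beta^0+D_\lambda$. Adding the optimality inequalities for two penalties shows that $u_\lambda^\top\Sigma_0^{-1}u_\lambda=\|D_\lambda\|_\Sigma^2/\lambda^2$ is nonincreasing.

**Lemma S3 (Path approximation).** *Let $R=R_n$ satisfy $\nu\sqrt s=o(R)$ and $\sqrt sR\to0$. Let $\Delta_\lambda^I$ be the error of a Lasso fit on $I$. On the event of Lemma S1, uniformly over $\lambda\ge C_0\nu$, we have $\|\Delta_\lambda^I\|_1\le4\sqrt s\|\Delta_\lambda^I\|_2$ and*

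$$
\min(\|\Delta^I_\lambda\|_2,\|D_\lambda\|_2)\le R\quad\Longrightarrow\quad\|\Delta^I_\lambda-D_\lambda\|_2=o(R).
$$

*Proof.* Concavity of $\ell_I$ and $\|\dot\ell_I(\beta^0)\|_\infty\le\lambda/2$ imply $\|\beta^0+\Delta_\lambda^I\|_1-\|\beta^0\|_1\le\|\Delta_\lambda^I\|_1/2$. This gives the first claim.

The error $\Delta_\lambda^I$ minimizes the convex function

$$
\Psi_I(d)=\ell_I(\beta^0)-\ell_I(\beta^0+d)+\lambda\|\beta^0+d\|_1.
$$

Call the two minimizers $x$ and $y$, with $\|x\|_2\le R$, and suppose that they differ. Put $t=\min(1,R/\|y-x\|_2)$ and $x'=x+t(y-x)$. Then $\|x'\|_2\le2R$ and

$$
\|x'\|_1\le4\sqrt s\{(1-t)\|x\|_2+t\|y\|_2\}\le8\sqrt sR.
$$

By (S2), $\Psi_I-\Psi=o(R^2)$ at both $x$ and $x'$.

If $x=D_\lambda$, then $\Psi_I(x')\le\Psi_I(x)$ by convexity, whereas $\Psi(x')-\Psi(x)\ge ct^2\|y-x\|_2^2$ by strong convexity. If $x=\Delta_\lambda^I$, then $\Psi_I(x)\le\Psi_I(x')$, whereas

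$$
\Psi(x)-\Psi(x')\ge t\{\Psi(x)-\Psi(y)\}\ge ct^2\|y-x\|_2^2.
$$

In both cases $t\|y-x\|_2=o(R)$. This forces $t=1$ for large $n$ and proves the claim. ∎

### S2.2 A lower bound along the whole grid

Define

$$
\mathcal E_k(\lambda)=\frac Kn\{L_k(\hat\beta_\lambda^{(-k)})-L_k(\beta^0)\},\qquad\rho_k(\lambda)=\|\hat\beta_\lambda^{(-k)}-\beta^0\|_2 .
$$

The next lemma does not assume that the fits are sparse or consistent. It shows that small penalties cannot lower the cross-validation minimum appreciably.

**Lemma S4 (Validation loss).** *For either loss, uniformly over folds and grid points,*

$$
\mathcal E_k(\lambda)\ge c\min\{\rho_k(\lambda)^2,1\}-o_p(n^{-1/2}).
$$

*Proof. Step 1: The basic loss.* Let $I=I_k$ and condition on the other folds. The nonzero errors have the form $\rho u$, with $o(\sqrt n)$ fixed unit vectors $u$. The martingale isometry gives $E\{u^\top\dot\ell_I(\beta^0)\}^2\le C/n$. Hence

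$$
\max_u|u^\top\dot\ell_I(\beta^0)|=o_p(n^{-1/4}).
$$

Write $\ell_I(\beta^0)-\ell_I(\beta^0+d)=-d^\top\dot\ell_I(\beta^0)+\mathcal B(d)$, where

$$
\mathcal B(d)=\frac1{|I|}\sum_{t}\log\sum_{i\in I}p_i(t)e^{y_i(t)}.
$$

The outer sum runs over failure times in $I$, $p_i(t)=Y_i(t)e^{\eta_i}/S_I(t,\beta^0)$, and $y_i(t)=d^\top\{X_i-\bar X_I(t,\beta^0)\}$. We have $\sum_ip_i(t)y_i(t)=0$, and $p_i(t)\ge c/n$ whenever $\tilde T_i=\tau$.

Divide $I$ into fixed disjoint pairs, omitting one subject if necessary. Use the inequalities

$$
e^y-1-y\ge\tfrac13\min(y^2,1),\qquad \min(y^2,1)+\min(y'^2,1)\ge\tfrac12\min\{(y-y')^2,1\},
$$

together with $\log(1+x)\ge x/2$ on $[0,1]$. With probability tending to one there are at least $cn$ failures in $I$. For $\rho\le1$ we then obtain

$$
\mathcal B(\rho u)\ge\frac{c\rho^2}n\sum_{\text{pairs }(i,i')}1(\tilde T_i=\tilde T_{i'}=\tau)\min[\{u^\top(X_i-X_{i'})\}^2,1].
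$$

Each summand has expectation at least $c$, by $P(\tilde T=\tau\mid X)\ge c$, (A2) and the Paley–Zygmund inequality. Hoeffding's inequality and a union bound give $\mathcal B(\rho u)\ge c\rho^2$ for all these directions and all $\rho\le1$. Convexity gives $\mathcal B(\rho u)\ge c\rho$ for $\rho\ge1$. Absorbing the linear term yields

$$
\ell_I(\beta^0)-\ell_I(\beta^0+\rho u)\ge c\min(\rho^2,\rho)-o_p(n^{-1/2}). \tag{S9}
$$

*Step 2: Decomposition of the second loss.* Order all failures as $t_1<t_2<\cdots$, and let $\iota_i$ indicate that the $i$th failure belongs to $I$. Put

$$
f_i(\beta)=\log S_I(t_i,\beta)-\log S_{I^c}(t_i,\beta),\qquad\Gamma(f)=\sum_i\{\log(1+e^{f_i})-\iota_if_i\}\ge0.
$$

Direct subtraction shows that the Verweij–van Houwelingen loss equals the basic loss plus $\Gamma(f(\beta))$.

Let $f^\circ$ be the constant sequence $-\log(K-1)$. For any sequence $x$,

$$
\Gamma(f^\circ+x)-\Gamma(f^\circ)=\sum_i\{\phi(x_i)-(\iota_i-K^{-1})x_i\},
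$$

where $\phi(x)=\log(1-K^{-1}+K^{-1}e^x)-x/K$ satisfies $c\min(x^2,|x|)\le\phi(x)\le x^2/8$.

Split the failures into consecutive blocks with sizes between $M=\lceil n^{2/3}\rceil$ and $2M$. Conditionally on the unordered sample, fold membership is a uniformly random subset of size $n/K$. Hoeffding's inequality for sampling without replacement [29] shows that, with probability tending to one, all partial sums of $\iota_i-K^{-1}$ within blocks are at most $C\sqrt{M\log n}$ in absolute value.

For a block $J$, let $m_J=\min_{i\in J}|x_i|$ and let $v_J$ be the total variation of $x$ in $J$. Summation by parts gives, simultaneously for all sequences $x$,

$$
\Big|\sum_{i\in J}(\iota_i-K^{-1})x_i\Big|\le C\sqrt{M\log n}\,(m_J+v_J). \tag{S10}
$$

Also, $\sum_{i\in J}\phi(x_i)\ge cM\min(m_J^2,m_J)$. Minimizing over $m_J$ and summing over blocks gives

$$
\Gamma(f^\circ+x)-\Gamma(f^\circ)\ge-Cn^{1/3}\{\log n+\sqrt{\log n}\;\mathrm{TV}(x)\}. \tag{S11}
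$$

At $\beta^0$, Lemma S1 gives $\|f(\beta^0)-f^\circ\|_\infty\le C\nu$. The total variation is at most $C$, because both logarithms defining $f(\beta^0)$ are monotone with bounded range. Hence (S10) yields

$$
\Gamma(f(\beta^0))-\Gamma(f^\circ)\le Cn\nu^2+C\sqrt{M\log n}\,(n\nu/M+1)=o(\sqrt n). \tag{S12}
$$

*Step 3: Conclusion for the second loss.* Since $\Gamma\ge0$ and $\Gamma(f(\beta^0))\le Cn$, inequality (S9) proves the lemma when $\rho$ exceeds a sufficiently large constant $C_1$.

Suppose that $\rho\le C_1$. The fits are independent of the subjects in $I$. By (A2) and a union bound, all these fits satisfy $\max_{i\in I}|X_i^\top\beta|\le\log n$ with probability tending to one. Thus $\log S_I(t,\beta)\in[-\log n,2\log n]$ for $t\le\tau$.

Clip the monotone function $\log S_{I^c}(\cdot,\beta)$ to $[-3\log n,4\log n]$. Wherever clipping acts, it moves $f_i$ toward zero and leaves $|f_i|\ge2\log n$. It therefore increases each term of $\Gamma$ by at most $n^{-2}$. The clipped sequence has total variation at most $10\log n$. By (S11) and (S12),

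$$
\Gamma(f(\beta))-\Gamma(f(\beta^0))\ge-o(\sqrt n).
$$

Together with (S9), this completes the proof. ∎

### S2.3 The standard error

**Lemma S5 (Limit of the tolerance).** *Let $\mathrm{SE}^0$ be the standard error computed from the losses $L_k(\beta^0)$. Then $\omega_n\ge c$ and*

$$
\Big(Z_n,\ \frac{W\,\mathrm{SE}^0}{\sqrt n\,\omega_n}\Big)\Rightarrow(Z,Q).
$$

*Proof.* The lower bound on $\omega_n$ needs proof only in the per-event case. On $\{\delta=1\}$, the law of $(X,\tilde T)$ dominates $cP_X\otimes d\Lambda_0$. Therefore

$$
\operatorname{Var}(\zeta+\kappa\delta)\ge c\int_0^{1/A}\operatorname{Var}(xe^\eta-\eta)\,dx\ge c\operatorname{Var}(\eta)\ge c.
$$

For the second inequality, express the variance using an independent copy, apply the mean value theorem, and use $\int_0^{1/A}(bx-1)^2dx\ge1/(4A)$ for every $b$. Note also that $\zeta$ and $\kappa$ are bounded.

Put $U_I(t)=S_I(t,\beta^0)/\{|I|\bar S(t)\}-1$ and $N_I=\sum_{i\in I}\delta_i$. By Lemma S1,

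$$
\sum_{i\in I}\delta_i\log\{1+U_I(\tilde T_i)\}=\sum_{i\in I}\delta_iU_I(\tilde T_i)+O_p(n\nu^2).
$$

The sum on the right differs from $|I|\int U_I\,dF$ by $|I|$ times a degenerate V-statistic with bounded kernel, hence by $O_p(1)$. Since $|I|\int U_I\,dF=\sum_{i\in I}\{e^{\eta_i}\Lambda_0(\tilde T_i)-\pi\}$, we obtain

$$
-|I|\ell_I(\beta^0)=N_I\log|I|+\sum_{i\in I}(\zeta_i-\pi)+o_p(\sqrt n).
$$

Let bars with subscript $k$ denote averages over $I_k$. For both losses it follows that

$$
\frac KnL_k(\beta^0)=\bar\delta_k\log m+\bar\zeta_k+R_n^\circ+o_p(n^{-1/2}),\qquad R_n^\circ=\frac{c_K}{n}\sum_{i=1}^n\delta_i-\pi.
$$

Here $m=n/K$ for the basic loss and $m=n-n/K$ for the other loss. The term $R_n^\circ$ is the same in all folds.

Under per-subject normalization, the differences between folds are those of $\bar\delta_k\log n$, up to $O_p(n^{-1/2})$.

Under per-event normalization, the definition of $\kappa$ gives $\bar\zeta_k+\kappa\bar\delta_k+R_n^\circ=O_p(n^{-1/2})$. Hence

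$$
\frac{L_k(\beta^0)}{w_k}=\log m-\kappa+\frac{\bar\zeta_k+\kappa\bar\delta_k+R_n^\circ}{\pi}+o_p(n^{-1/2}).
$$

In this case, $W/n=\pi+o_p(1)$ and $w_k/W=1/K+o_p(1)$.

Let $G_i$ be the standardized version of $\delta_i$ in the first case and of $\zeta_i+\kappa\delta_i$ in the second. With $g_k=(K/n)^{1/2}\sum_{i\in I_k}G_i$ and $\bar g=K^{-1}\sum_kg_k$, we have shown that

$$
\frac{W\,\mathrm{SE}^0}{\sqrt n\,\omega_n}=\Big\{\frac1{K-1}\sum_k(g_k-\bar g)^2\Big\}^{1/2}+o_p(1).
$$

The contrasts $g_k-\bar g$ are uncorrelated with the sum in (S6), because the folds have equal size. All summands are bounded, so the multivariate central limit theorem proves the claim. ∎

### S2.4 Proofs of the main results

**Proof of Theorem 2.** Put $r_n=\omega_n^{1/2}n^{-1/4}$, $\mathcal E=K^{-1}\sum_k\mathcal E_k$ and $\mathfrak t=(W/n)\mathrm{SE}(\lambda_{\min})$. Then $\lambda_{\min}$ minimizes $\mathcal E$, and $\lambda_{1se}$ is the largest grid point satisfying

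$$
\mathcal E(\lambda)\le\mathcal E(\lambda_{\min})+\mathfrak t. \tag{S13}
$$

By (A3), Lemma S3 applies with $R$ equal to any fixed positive multiple of $r_n$ or $n^{-1/4}$.

*Step 1: The tolerance.* Let $\lambda_*$ be the first grid point not below $C_0\nu$. By (S7), $\|D_{\lambda_*}\|_2=o(n^{-1/4})$. Lemma S3 and (S2) give $\mathcal E(\lambda_*)=o_p(n^{-1/2})$.

The average of the $\mathcal E_k(\lambda_{\min})$ is at most $\mathcal E(\lambda_*)$, and Lemma S4 bounds each of them below. Hence $\mathcal E_k(\lambda_{\min})=o_p(n^{-1/2})$ for every $k$. The standard error is a seminorm of the vector of normalized fold losses, so $\mathrm{SE}(\lambda_{\min})=\mathrm{SE}^0+o_p(n^{-1/2})$. Lemma S5 now gives

$$
(Z_n,\mathfrak t/r_n^2)\Rightarrow(Z,Q). \tag{S14}
$$

Since $Q>0$ almost surely, $\lambda_*$ satisfies (S13) with probability tending to one. Thus $\lambda_{1se}\ge C_0\nu$ with probability tending to one.

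*Step 2: Localization.* By (S13), (S14) and Lemma S4, $\rho_k(\lambda_{1se})=O_p(r_n)$. Lemma S3 then gives $\|D_{\lambda_{1se}}\|_2=O_p(r_n)$.

At the largest grid point every fit is zero, because $\|\dot\ell_I(0)\|_\infty\le2A$. Its error is at least $1/A$. With probability tending to one, $\lambda_{1se}$ therefore has a successor $\lambda^+=q_n\lambda_{1se}$. By (S8), $\|D_{\lambda^+}\|_2=O_p(r_n)$ as well.

*Step 3: The boundary.* For $\lambda\in\{\lambda_{1se},\lambda^+\}$, Lemma S3 and (S2) yield

$$
\|\hat\beta_\lambda-\beta^0-D_\lambda\|_2=o_p(r_n),\qquad\mathcal E(\lambda)=\tfrac12\|D_\lambda\|_\Sigma^2+o_p(r_n^2). \tag{S15}
$$

For the Verweij–van Houwelingen loss, apply (S2) to each of its two partial likelihoods. Inequality (S13) holds at $\lambda_{1se}$ and fails at $\lambda^+$. Using (S8), we conclude that

$$
\tfrac12\|D_{\lambda_{1se}}\|_\Sigma^2-o_p(r_n^2)\le\mathfrak t\le\tfrac12q_n^2\|D_{\lambda_{1se}}\|_\Sigma^2+o_p(r_n^2).
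$$

As $q_n\to1$, this and (S15) give $Q_n=\mathfrak t/r_n^2+o_p(1)$. The theorem follows from (S14). ∎

**Proof of Theorem 3.** The preceding proof and Lemma S3 give $\|\Delta\|_2=O_p(r_n)$ and $\|\Delta\|_1=O_p(\sqrt s\,r_n)$. Condition (A5) implies (1) for this $r_n$. Part (i) is now immediate from Theorem 1.

Under the additional condition on the coefficients, $\beta^0+D_{\lambda_{1se}}$ has the signs of $\beta^0$ on the true support with probability tending to one. On this event, $D_{\lambda_{1se}}/\lambda_{1se}$ satisfies the optimality conditions defining $d_*$, and so equals $d_*$. The vector $d_*$ is nonzero because $\beta^0\ne0$. By (S15) and Lemma S2,

$$
\mathcal T[\theta_j,\Delta,\Delta]=\sigma_jb_j\|\Delta\|_\Sigma^2+o_p(r_n^2).
$$

Substitution in (2) gives

$$
\sqrt n(\tilde\beta_j^{(a)}-\beta_j^0)/\sigma_j=Z_n+(2a-1)b_j\omega_nQ_n+o_p(\omega_n).
$$

Under per-event normalization, Theorem 2 and the endpoint statement of Theorem 1 give both limits in (ii). The coverage inequality is strict because $P(|Z+x|\le z)<1-\alpha$ for every $x\ne0$, and $Q$ is positive and independent of $Z$. Under the conditions of (iii), $\omega_n\to\infty$ and the absolute value of the right-hand side diverges in probability. The coverage then tends to zero. ∎

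**Proof of Proposition 1.** The restricted cross-validation minimizer has $\mathcal E(\lambda)\le\mathcal E(\lambda_*)=o_p(n^{-1/2})$. Lemma S4 gives $\rho_k(\lambda)=o_p(n^{-1/4})$. Two applications of Lemma S3 transfer this bound, first to $D_\lambda$ and then to the full-sample fit.

For AIC and BIC, let $\Delta_*$ be the full-sample error at $\lambda_*$, so that $\|\Delta_*\|_2=o_p(n^{-1/4})$. Put $\bar H=\int_0^1H(\beta^0+u\Delta_*)\,du$. Lemma S1 gives

$$
\|\dot\ell_n(\hat\beta_{\lambda_*})+\bar H\Delta_*\|_\infty\le C\nu\le\lambda_*/2.
$$

Every active coordinate has a score of modulus $\lambda_*$. Hence

$$
\|\hat\beta_{\lambda_*}\|_0\le4\|\bar H\Delta_*\|_2^2/\lambda_*^2=o_p(\sqrt n/\log n).
$$

Comparing either criterion with its value at $\lambda_*$ shows that the selected fit satisfies $\ell_n(\beta^0)-\ell_n(\hat\beta)\le o_p(n^{-1/2})$.

Fix $\varepsilon>0$. By (S2), the excess loss is at least $c\varepsilon^2n^{-1/2}$ for large $n$ whenever $\|d\|_2=\varepsilon n^{-1/4}$ and $\|d\|_1\le4\sqrt s\|d\|_2$. Convexity extends this bound outward along rays. The selected error lies in this cone by Lemma S3, so $\|\Delta\|_2=o_p(n^{-1/4})$.

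For all three rules, the quadratic term in (2) is therefore $o_p(1)$, and Theorem 1 gives nominal coverage. ∎
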